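\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,mdframed}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Square-Root Law for Exact Search on DiskANN Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of DiskANN bounds approximation ratios, while practice measures recall and mean cost. The two separate on out-of-distribution queries, for which much of the dataset can be almost as close as the nearest neighbor. Agrawal and Shiragur~\cite{AS} showed that adaptive beam search with a large enough relaxation is exact on $\alpha$-reachable graphs, but gave no bound on its cost. We determine the mean cost of recall for arbitrary Euclidean data of bounded doubling dimension and polynomial spread, when an arbitrary query is perturbed by Gaussian noise. On every $\alpha$-reachable graph, a multiscale beam search finds the exact top $k$ with high probability, using $\widetilde O(\sqrt n+k)$ expansions on average. The noise per coordinate need only be an inverse polylogarithmic fraction of the distance from the unperturbed query to its $k$-th neighbor. The bound does not depend on the ambient dimension, and its exponent does not depend on the doubling dimension. The exponent is optimal: constant recall can require $\widetilde\Omega(\sqrt n)$ distance computations, whatever the index. Classical and adaptive beam search can require $\Omega(n)$, even with the best budget for each query. The main tool is a dimension-free inequality: among $n$ Gaussian variables with arbitrary means and well-separated increments, only $O(\sqrt n)$ are near the maximum on average.
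\end{abstract}

\section{Introduction}\label{sec:intro}

Graph indices such as DiskANN~\cite{diskann} and HNSW~\cite{hnsw} answer a nearest neighbor query by walking from a start node toward the query. They are judged by two numbers: the fraction of the true top $k$ that they return, and their mean number of distance computations. Both deteriorate when the queries do not resemble the data, as when text is used to retrieve images~\cite{ood,roar}.

The worst-case theory of these indices concerns a third number, the approximation ratio. Indyk and Xu~\cite{IX} showed that DiskANN's slow preprocessing builds an $\alpha$-reachable graph, that this graph is sparse when the data has low doubling dimension, and that greedy search on it quickly approaches the ratio $\frac{\alpha+1}{\alpha-1}$. Gollapudi et al.~\cite{sort} treated classical beam search (CBS), and Al-Jazzazi et al.~\cite{abs} introduced adaptive beam search (ABS) with a relaxation parameter $\gamma$. Agrawal and Shiragur~\cite{AS} proved that ABS has ratio $\frac{\alpha+1}{\alpha(\gamma+1)-1}$, so that it is exact at $\gamma=2/\alpha$. They also posed the choice of per-query budgets as the minimization of mean cost at a target mean recall. They left open both the running time of ABS and the handling of out-of-distribution queries.

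No ratio above $1$ implies any recall. On the other hand, a method that relies on the triangle inequality needs linear time to be exact on a worst-case query, such as the center of a circle of data points. Sublinear bounds for exact search in low intrinsic dimension therefore assume that the query resembles the data, that the data is random, or that few points are nearly as close as the nearest one. An out-of-distribution workload need not satisfy any of these assumptions. This leaves two questions.

\begin{mdframed}
\textbf{Q1.} Can an $\alpha$-reachable graph on arbitrary data deliver full recall at sublinear mean cost, for queries that are unrelated to the data?
\end{mdframed}
\begin{mdframed}
\textbf{Q2.} What is the least mean cost of recall on such queries, over all indices, search orders and per-query budgets?
\end{mdframed}

\paragraph{Our results.}
We answer both questions in the sense of smoothed analysis~\cite{ST}. An adversary chooses the dataset $V\subset\R^m$ and a point $q_0\in\R^m$, and the query is
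\[
q=q_0+\sigma g,\qquad g\sim N(0,I_m).
\]
The data is not perturbed, and the graph does not depend on $q_0$ or $\sigma$. Write $d_k(x)$ for the distance from $x$ to its $k$-th nearest point of $V$. Our procedure, \emph{multiscale beam search} (MBS, Algorithm~\ref{alg:mbs}), runs on the unmodified graph. It orders its queue either by a key with a parameter $\Gamma$ or by a parameter-free \emph{metric key}.

\begin{theorem}\label{thm:upper}
Let $G$ be an $\alpha$-reachable graph on a set $V\subset\R^m$ of $n\ge2$ points with doubling dimension at most $\lambda$, where $\lambda\ge1$, and spread $\Delta$. Let $1\le k\le n$, $q_0\in\R^m$ and $\sigma>0$. Put $\theta=\frac{\alpha-1}{2\alpha}$, $\Gamma_0=d_k(q_0)+\sigma\sqrt{8\ln n}$, and
\[
T(\Gamma)=\frac{\ln(2\Delta)}{\theta}\left(\frac{C\,\Gamma\ln^{3/2}n}{\theta\,\sigma}\right)^{\lambda}\bigl(\sqrt n+k\bigr),
\]
where $C$ is an absolute constant.
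\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item With any parameter $\Gamma\ge3\Gamma_0$, MBS returns the exact top $k$ of $q$ with probability at least $1-n^{-2}$. Its expected number of expansions is at most $T(\Gamma)$.
\item With the metric key, MBS is exact on every query. Its expected number of expansions is at most $T(3\Gamma_0+\sigma\sqrt m)$.
\end{enumerate}
\end{theorem}

Suppose that $\alpha$ and $\lambda$ are fixed, $\Delta\le n^{O(1)}$, and $\sigma\ge d_k(q_0)/\operatorname{polylog}n$. Then part (a), with $\Gamma=\Theta(\Gamma_0)$, gives $\widetilde O(\sqrt n+k)$ expansions in any ambient dimension. On a slow-preprocessing graph the number of distance computations obeys the same bound. If $m\le n^{o(1)}$, then by part (b) a perturbation of total length $n^{-o(1)}d_k(q_0)$ already gives mean cost $n^{o(1)}(\sqrt n+k)$, with no error at all.

Our second result shows that no other index improves the exponent.

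\begin{theorem}\label{thm:lower}
Fix $r\in(0,1]$. For all large $n$ and all $k\le\sqrt n/\ln^5n$, there are a Euclidean set $V$ of $n$ points with doubling dimension $O(1)$ and spread at most $n$, a point $q_0$, and $\sigma\ge d_k(q_0)$ with the following property. Consider any randomized algorithm that knows $V$, $q_0$ and $\sigma$, and learns about $q$ by computing its distances to adaptively chosen points in the linear span of $V$. If its mean recall@$k$ is at least $r$, then it makes $\Omega(\sqrt n/\ln^4n)$ distance computations on average. For beam search, this remains true when an oracle that knows the answer chooses the stopping time of each query.
\end{theorem}

The change of search order in MBS is needed. Section~\ref{sec:tight} gives a planar instance on which CBS, ABS and every other termination rule have mean cost $\Omega(n)$ on the slow-preprocessing graph.

Why a square root? Let $n$ points be evenly spaced on a unit segment, and let the query be at height $1$ above it. A point at horizontal offset $t$ is only about $t^2/2$ farther away than the nearest one. So about $\sqrt n$ points are within one spacing of being optimal. The same count arises for a grid on a smooth surface of any dimension. Our main technical result says that, once the query is perturbed, no arrangement of points is substantially worse.

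\begin{theorem}\label{thm:iso}
Let $n\ge2$, $\varepsilon,\delta>0$ and $g\sim N(0,I_m)$. Consider at most $n$ functions $f_i(g)=c_i+\ip{u_i}{g}$, where the $c_i$ are arbitrary and $\|u_i-u_j\|\ge\delta$ for $i\ne j$. Let $N_k$ count the indices $i$ for which $f_i(g)$ is at least the $k$-th largest value minus $\varepsilon$ (all indices, if there are fewer than $k$). Then:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Ex N_1\le 2\,n^{1/2+16\varepsilon^2/\delta^2}$;
\item if $\delta\ge24\,\varepsilon\ln^{3/2}n$, then $\Ex N_k\le18\sqrt n+6k$ for every $k\ge1$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:iso} assumes no bound on any dimension and no upper bound on the $\|u_i\|$. The idea of its proof is to show that the near-maximizers for two independent copies of $g$ have few members in common.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Recall and cost on $\alpha$-reachable graphs.} We obtain the exact top $k$ at mean cost $\widetilde O(\sqrt n+k)$, for arbitrary doubling data and smoothed queries (Section~\ref{sec:theory}).
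\item \textbf{Near-maximizers of Gaussian vectors.} We prove a dimension-free bound on their expected number, with the optimal exponent (Section~\ref{sec:iso}).
\item \textbf{A matching lower bound.} It allows unlimited preprocessing, auxiliary points such as centroids, and oracle budgets (Section~\ref{sec:lower}).
\end{itemize}

\section{Related work}\label{sec:related}

\paragraph{Graph-based search and its theory.}
The closest work is the line~\cite{IX,sort,abs,AS} described above. Giliberti et al.~\cite{spread} remove the dependence on the spread from approximate graph search. Daliri et al.~\cite{daliri} prove worst-case lower bounds that hold for every termination condition, and Lu~\cite{lu} studies the limits of graph search on the sphere. Li et al.~\cite{spanner} use spanner properties to certify the results of a search. Zhang et al.~\cite{calib} calibrate stopping rules to a target probability of an exact answer. OOD-DiskANN~\cite{ood} and RoarGraph~\cite{roar} adapt the graph to sample queries and are evaluated empirically.

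\paragraph{Exact search in low intrinsic dimension.}
Bounded doubling dimension suffices for fast approximate search~\cite{KL,CG}. The known bounds for exact search need more. Karger and Ruhl~\cite{KR} and cover trees~\cite{BKL} need bounded growth of balls, including balls around the query. Clarkson~\cite{clarkson} needs queries that are exchangeable with the data. Dasgupta and Sinha~\cite{DS} bound the failure probability by a potential that is small when few points are nearly as close as the nearest. Abdullah et al.~\cite{AAKK} study Gaussian perturbations of data in a low-dimensional subspace, and assume a gap between the nearest neighbor and the other points. To our knowledge, no sublinear bound was known for arbitrary doubling data in high ambient dimension with only the query perturbed.

The mechanics of MBS are borrowed. It carries out the scale-by-scale descent of navigating nets~\cite{KL} along the edges of the given graph, in the best-first order of~\cite{HS}. Our contribution is its analysis.

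\paragraph{Near-maximizers of random objectives.}
Bounding the cost of branch and bound by packing numbers of near-optimal sets is standard in optimistic optimization~\cite{munos}. There these numbers are assumed to be small, or are estimated for a particular process such as Brownian motion~\cite{GVM}. Isolation lemmas~\cite{MVV,BV} give a unique near-maximizer over vectors with bounded integer entries, at a precision that depends on the dimension. In fixed dimension, a similar halving of the exponent appears in Dudley's approximation of convex bodies~\cite{dudley}. Lemma~\ref{lem:width} is an instance of the link between small-ball probabilities and metric entropy~\cite{KuLi}. We prove it directly because we need the exact exponent.

\section{Preliminaries}\label{sec:prelim}

The dataset $V\subset\R^m$ has $n$ points, and $D$ is the Euclidean distance. The \emph{spread} $\Delta$ is the ratio of the largest to the smallest distance between distinct points of $V$. The set $V$ has \emph{doubling dimension} at most $\lambda$ if each of its balls is covered by $2^\lambda$ of its balls of half the radius. Iterating this gives the \emph{packing bound}: for $0<a\le A$, a subset of $V$ with diameter at most $A$ and pairwise distances at least $a$ has at most $(4A/a)^\lambda$ points.

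\begin{definition}[$\alpha$-reachable graph~\cite{IX}]
Let $\alpha>1$. A directed graph on $V$ is \emph{$\alpha$-reachable} if, for all distinct $x,a\in V$, some out-neighbor $t$ of $x$ satisfies $D(t,a)\le D(x,a)/\alpha$. The choice $t=a$ is allowed.
\end{definition}

\textbf{DiskANN graphs.} For each node $x$, slow preprocessing scans the other points in order of distance from $x$. It adds an edge to $a$ unless an existing out-neighbor already satisfies the inequality above. The result is $\alpha$-reachable and has out-degree $R=O((4\alpha)^\lambda\log(2\Delta))$~\cite{IX}.

Conversely, if $V$ carries any $\alpha$-reachable graph of out-degree $R$, then we may take $\lambda=h\log_2(R+1)$ with $h=\lceil\log_\alpha2\rceil$. Indeed, a ball around $x$ is covered by balls of half its radius around the nodes within $h$ hops of $x$. So for graphs of small out-degree, the doubling hypothesis holds automatically.

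\textbf{Search procedures.} CBS and ABS both repeatedly expand the closest discovered node that is not yet expanded. They differ only in when they stop, and we call any search of this form \emph{distance-ordered}.

MBS instead queues \emph{entries} $(x,j)$, where $x$ is a node and $j$ is a \emph{level}. The entry stands for the targets within distance $\rho_j$ of $x$. For a start node $s$, we set
\[
\rho_j=(1-\theta)^j\max_{x\in V}D(s,x),\qquad \theta=\frac{\alpha-1}{2\alpha}.
\]
Let $J$ be the first level at which $\rho_J$ is less than the smallest distance in $V$. Then $J\le1+(\ln\Delta)/\theta$. The two keys of an entry $(x,j)$ are
\[
\textbf{$\Gamma$-key:}\quad D(x,q)^2-2\Gamma\rho_j-\rho_j^2,
\qquad\qquad
\textbf{metric key:}\quad \max\{0,\,D(x,q)-\rho_j\}^2 .
\]

\begin{algorithm}[tb]
\caption{Multiscale beam search}\label{alg:mbs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an $\alpha$-reachable graph, a start node $s$, a query $q$, a number $k$, a choice of key.
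\STATE Set $B\gets\{s\}$ (the discovered nodes). Create the entry $(s,0)$ and queue it.
\WHILE{the queue is not empty}
\STATE Let $(x,j)$ be a queued entry of least key.
\STATE \textbf{if} $k$ nodes $v\in B$ have $D(v,q)^2$ strictly below this key \textbf{then break}.
\STATE Remove $(x,j)$ from the queue (an \emph{expansion}).
\IF{$j<J$}
\FOR{each out-neighbor $t$ of $x$}
\STATE Add $t$ to $B$.
\STATE Find a $2$-approximate nearest neighbor $t'$ of $t$ among the nodes of all level-$(j+1)$ entries created so far.\label{line:thin}
\STATE \textbf{if} there is none, or $D(t,t')>\theta\rho_j$, \textbf{then} create $(t,j+1)$ and queue it.
\ENDFOR
\ENDIF
\ENDWHILE
\STATE Return the $k$ nodes of $B$ closest to $q$.
\end{algorithmic}
\end{algorithm}

An expansion computes at most $R$ distances to $q$. Line~\ref{line:thin} involves only distances between data points. With the dynamic structure of Cole and Gottlieb~\cite{CG}, each such query and each insertion takes $2^{O(\lambda)}\log n$ operations and distance computations. By construction,
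\begin{equation}\label{eq:sep}
\text{the nodes of distinct level-$j$ entries are at least $\theta\rho_j/2$ apart.}
\end{equation}

\textbf{Gaussian facts.} We use three standard results.
\begin{enumerate}[label=(G\arabic*),itemsep=1pt]
\item If $h$ is $1$-Lipschitz and $b\ge0$, then $\Pr[h(g)>\Ex h(g)+b]\le e^{-b^2/2}$.
\item If $X$ has covariance $\Sigma$ and $Z\sim N(0,I)$ is independent of $X$, then the mutual information between $X$ and $X+Z$ is at most $\frac12\ln\det(I+\Sigma)$~\cite{CT}.
\item If $h$ is convex, then $t\mapsto\Pr[h(g)\le t]$ is log-concave~\cite{prekopa}.
\end{enumerate}

\section{Theoretical guarantees of multiscale beam search}\label{sec:theory}

We prove both parts of Theorem~\ref{thm:upper} together. We first show that MBS expands only entries that are nearly optimal at their own scale. We then count such entries at coarse levels (Case~A) and at fine levels (Case~B). Only Case~B uses Theorem~\ref{thm:iso}, which is proved in Section~\ref{sec:iso}.

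\subsection{Exactness}

Let $A=\{a\in V: D(a,q)\le d_k(q)\}$. Call the key \emph{valid} for $q$ if every entry $(x,j)$ with $D(x,a)\le\rho_j$ for some $a\in A$ has key at most $d_k(q)^2$. The metric key is always valid, by the triangle inequality. Since
\[
D(x,q)^2=D(a,q)^2+2\ip{x-a}{a-q}+D(x,a)^2,
\]
the $\Gamma$-key is valid whenever
\begin{equation}\label{eq:tame}
\ip{x-a}{a-q}\le\Gamma\,D(x,a)\qquad\text{for all }a\in A,\ x\in V.
\end{equation}

\begin{lemma}\label{lem:exact}
If the key is valid for $q$, then MBS discovers all of $A$, and every expanded entry has key at most $d_k(q)^2$.
\end{lemma}

\begin{proof}
Suppose that $a\in A$ is undiscovered when the loop condition is tested. Among the entries created so far with $D(x,a)\le\rho_j$, choose $(x,j)$ with the largest $j$. There is at least one, namely $(s,0)$. Since $x$ is discovered, $x\ne a$, and so $j<J$.

Suppose that $(x,j)$ has been expanded. Some out-neighbor $t$ of $x$ has $D(t,a)\le\rho_j/\alpha$. After $t$ was processed, level $j+1$ had an entry within $\theta\rho_j$ of $t$. That entry is within $(1/\alpha+\theta)\rho_j=\rho_{j+1}$ of $a$, which contradicts the choice of $j$.

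Hence $(x,j)$ is in the queue, and the least key is at most $d_k(q)^2$. Fewer than $k$ points have squared distance strictly below this value, so the search continues. This proves the first claim.

If the least key exceeds $d_k(q)^2$, the same argument shows that all of $A$ has been discovered. As $|A|\ge k$, the search then stops without expanding.
\end{proof}

\subsection{The effect of the noise}

Put $b=\sqrt{8\ln n}$, so that $\Gamma_0=d_k(q_0)+\sigma b$. In part (b), define $\Gamma=3\Gamma_0+\sigma\sqrt m$. Thus $\Gamma\ge3\Gamma_0$ in both parts.

Let $\mathcal E$ be the event that $|\ip{x-y}{g}|\le b\,D(x,y)$ for all $x,y\in V$, and that $\|g\|\le\sqrt m+b$. By (G1) it fails with probability at most $(n(n-1)+1)n^{-4}\le n^{-2}$. Assume $\mathcal E$ for the rest of this subsection.

Write $\ell(x)=D(x,q_0)$. For $x,y\in V$ we have
\[
D(x,q)^2-D(y,q)^2=\ell(x)^2-\ell(y)^2-2\sigma\ip{x-y}{g}.
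\]
Since $|\ell(x)-\ell(y)|\le D(x,y)\le\ell(x)+\ell(y)$, it follows that
\begin{align}
D(x,q)^2-D(y,q)^2&\ge\bigl(\ell(x)+\ell(y)\bigr)\bigl(\ell(x)-\ell(y)-2\sigma b\bigr),\label{eq:low}\\
|D(x,q)^2-D(y,q)^2|&\le\bigl(\ell(x)+\ell(y)+2\sigma b\bigr)D(x,y).\label{eq:lip}
\end{align}
Among the $k$ points nearest to $q_0$, some point $y$ has $D(y,q)\ge d_k(q)$. If $\ell(x)>\ell(y)+2\sigma b+w$ with $w\ge0$, then both factors in~\eqref{eq:low} exceed $w$. Therefore
\begin{equation}\label{eq:local}
D(x,q)^2\le d_k(q)^2+w^2\quad\Longrightarrow\quad\ell(x)\le d_k(q_0)+2\sigma b+w.
\end{equation}
For $a\in A$ we may take $w=0$, and so
\[
\ip{x-a}{a-q}\le(\ell(a)+\sigma b)\,D(x,a)\le3\Gamma_0\,D(x,a).
\]
This is~\eqref{eq:tame}. Lemma~\ref{lem:exact} now gives the exactness claims of both parts.

The lemma also shows that every expanded entry $(x,j)$ satisfies
\begin{equation}\label{eq:near}
D(x,q)^2\le d_k(q)^2+2\Gamma\rho_j+\rho_j^2.
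\end{equation}
For the metric key, this uses $d_k(q)\le d_k(q_0)+\sigma\|g\|\le\Gamma$. By~\eqref{eq:local} with $w=\Gamma+\rho_j$, such an entry also satisfies
\begin{equation}\label{eq:ball}
\ell(x)\le2\Gamma+\rho_j.
\end{equation}

Fix a level $j$ and write $\rho=\rho_j$. Let $X_j$ be the number of expanded level-$j$ entries if $\mathcal E$ holds, and $0$ otherwise.

\subsection{Case A: \texorpdfstring{$\rho\ge\Gamma$}{coarse levels}}

By~\eqref{eq:ball}, the nodes of the expanded entries form a set of diameter at most $6\rho$. By~\eqref{eq:sep} and the packing bound, $X_j\le(48/\theta)^\lambda$.

\subsection{Case B: \texorpdfstring{$\rho<\Gamma$}{fine levels}}

The entries depend on $g$, so we charge them to a set that does not. Fix a maximal subset $Y\subseteq V$ with pairwise distances at least $\rho$. Charge each expanded entry $(x,j)$ to a point $y\in Y$ with $D(x,y)\le\rho$. By~\eqref{eq:sep}, each $y$ is charged at most $(16/\theta)^\lambda$ times.

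On $\mathcal E$ we have $\ell(x)\le3\Gamma$ and $\ell(y)\le4\Gamma$. Also $2\sigma b\le\Gamma$. By~\eqref{eq:lip} and~\eqref{eq:near}, a charged point therefore satisfies
\begin{equation}\label{eq:charged}
D(y,q)^2\le d_k(q)^2+\varepsilon,\qquad\text{where }\varepsilon=11\,\Gamma\rho.
\end{equation}

Let $\Lambda=132\,(\Gamma/\sigma)\ln^{3/2}n$. At most $(8\Lambda)^\lambda$ points of $Y$ lie within $\Lambda\rho$ of a given one, itself included. Greedy coloring thus splits $Y$ into at most $(8\Lambda)^\lambda$ classes, each with pairwise distances at least $\Lambda\rho$. For $y$ in one class, consider
\[
f_y(g)=\|q\|^2-D(y,q)^2=2\ip{y}{q_0}-\|y\|^2+\ip{2\sigma y}{g}.
\]
The slopes $2\sigma y$ are at least $2\sigma\Lambda\rho=24\,\varepsilon\ln^{3/2}n$ apart. The $k$-th largest value of $f_y(g)$ within the class, if it exists, is at most the $k$-th largest over all of $V$. Hence every point of the class that satisfies~\eqref{eq:charged} is counted by the variable $N_k$ of that class. Theorem~\ref{thm:iso}(ii) gives
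\[
\Ex X_j\le(16/\theta)^\lambda\,(8\Lambda)^\lambda\,(18\sqrt n+6k).
\]

\subsection{Assembling the bound}

By~\eqref{eq:sep}, a level never has more than $n$ entries. The failure of $\mathcal E$ therefore contributes at most $n^{-2}\cdot n(J+1)$ expansions on average. Adding the bounds of Cases~A and~B over the $J+1=O(\ln(2\Delta)/\theta)$ levels gives $T(\Gamma)$. This proves Theorem~\ref{thm:upper}.\qed

\subsection{Tightness}\label{sec:tight}

Part (a) is matched by Theorem~\ref{thm:lower}. Two planar examples complete the picture. Both have spread $O(n)$, $k=1$ and $\sigma=\Omega(d_1(q_0))$, so MBS with the metric key has mean cost $\widetilde O(\sqrt n)$ on their slow-preprocessing graphs.

\paragraph{Distance-ordered search needs $\Omega(n)$.}
We use a three-point trap like that of~\cite{AS}, with its start replaced by a cluster. Fix $\alpha$ and a target recall $r>0$. Let $W$ consist of $n-2$ evenly spaced points on a segment of length $\zeta$ at the origin, and add the points $t=(1,0)$ and $a=(1,\frac1{2\alpha})$. Let $q_0=(\frac12-\frac1{8\alpha},1)$. Then
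\[
D(t,q_0)^2-D(0,q_0)^2=\tfrac1{4\alpha},\qquad D(t,q_0)^2-D(a,q_0)^2>\tfrac3{4\alpha}.
\]
Choose $\zeta$ and $\sigma$ to be small constants, depending on $\alpha$ and $r$. With probability at least $1-r/2$, we then have $D(a,q)<D(x,q)<D(t,q)$ for all $x\in W$.

For each $x\in W$, slow preprocessing accepts $t$ and then rejects $a$. So the only edge into $a$ comes from $t$. By $\alpha$-reachability, any two points of $W$ are joined by a path inside $W$. A distance-ordered search that starts in $W$ therefore expands all of $W$ before it discovers $a$. To reach mean recall $r$, it must do so with probability at least $r/2$, however its stopping times are chosen.

\paragraph{Exactness in all metrics needs $\Omega(\sqrt n)$.}
Let $V=\{(i,0):1\le i\le n\}$, $q_0=(n/2,2n)$ and $\sigma=n/10$. With constant probability, $q\in[n/4,3n/4]\times[n,3n]$. In that case $D(\cdot,q)$ is $(1/\sqrt2)$-Lipschitz on $V$, and $\Omega(\sqrt n)$ points $p$ have $D(p,q)<d_1(q)+\frac14$.

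Lower one such distance by $\frac14$ and keep all the others. The result is still a metric on $V\cup\{q\}$, because $1/\sqrt2+\frac14<1$, distinct data points are at least $1$ apart, and the original distances to $q$ exceed the diameter of $V$. In this metric, $p$ is the unique nearest neighbor. So an algorithm that is exact in every metric, as MBS with the metric key is, must evaluate all of these points except possibly the one it returns.

\section{Counting near-maximizers}\label{sec:iso}

The proof of Theorem~\ref{thm:iso} has three steps. A large separated set is rarely narrow in a Gaussian direction. This implies that two independent queries share few near-maximizers, which gives part (i). Sampling and log-concavity then reduce part (ii) to part (i).

\subsection{Separated sets are rarely narrow}

\begin{lemma}\label{lem:width}
Let $u_1,\dots,u_N\in\R^m$ have pairwise distances at least $\delta$, and let $\xi\sim N(0,I_m)$. For every $w\ge0$,
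\[
\Pr\Bigl[\max_i\ip{u_i}{\xi}-\min_i\ip{u_i}{\xi}\le w\Bigr]\le4\,N^{-1+w^2/\delta^2}.
\]
\end{lemma}

\begin{proof}
We may assume $N\ge2$. Let $U$ be uniform on the $u_i$, let $\Sigma$ be its covariance, and put $\tau=8\ln N/\delta^2$. We first show that
\begin{equation}\label{eq:det}
\det(I+\tau\Sigma)^{1/2}\ge N/4.
\end{equation}
Let $X=\sqrt\tau\,U+Z$, where $Z\sim N(0,I_m)$ is independent of $U$ and has density $\varphi$. Define
\[
L_j=\frac{\varphi(X-\sqrt\tau\,u_j)}{\varphi(X-\sqrt\tau\,U)}.
\]
Given $X$, the posterior probability of the true value of $U$ is $1/\sum_jL_j$. A Gaussian integral gives
\[
\Ex\bigl[\sqrt{L_j}\,\big|\,U=u_i\bigr]=\exp\bigl(-\tau\|u_i-u_j\|^2/8\bigr),
\]
which equals $1$ for $j=i$ and is at most $1/N$ otherwise. By Jensen's inequality, the conditional entropy satisfies
\[
H(U\mid X)=\Ex\ln\sum_jL_j\le2\,\Ex\ln\sum_j\sqrt{L_j}\le2\ln\Ex\sum_j\sqrt{L_j}\le\ln4.
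\]
So the mutual information between $U$ and $X$ is at least $\ln(N/4)$, and (G2) gives~\eqref{eq:det}.

If all the numbers $\ip{u_i}{\xi}$ lie in an interval of length $w$, then their variance $\xi^\top\Sigma\xi$ is at most $w^2/4$. By Markov's inequality, this has probability at most
\[
e^{\tau w^2/8}\;\Ex e^{-\tau\xi^\top\Sigma\xi/2}=N^{w^2/\delta^2}\det(I+\tau\Sigma)^{-1/2}.
\]
Now apply~\eqref{eq:det}.
\end{proof}

\subsection{Two independent queries: proof of part (i)}

For $y\in\R^m$, let
\[
M(y)=\{i: f_i(y)\ge f_j(y)-\varepsilon\text{ for all }j\},
\]
and put $\pi_i=\Pr[i\in M(g)]$. Let $g'$ be an independent copy of $g$. Then
\[
\sum_i\pi_i^2=\Ex\,|M(g)\cap M(g')|.
\]
The midpoint $y=(g+g')/2$ and the vector $\xi=(g-g')/\sqrt2$ are independent, and $\xi\sim N(0,I_m)$.

Suppose that $i\in M(g)\cap M(g')$. The two queries are $y\pm\xi/\sqrt2$, so for every $j$,
\begin{equation}\label{eq:mid}
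f_j(y)-f_i(y)+\frac{|\ip{u_j-u_i}{\xi}|}{\sqrt2}\le\varepsilon.
\end{equation}
This has two consequences. First, $i\in M(y)$. Second, every $j\in M(y)$ has $f_j(y)-f_i(y)\ge-\varepsilon$, and so $|\ip{u_j-u_i}{\xi}|\le2\sqrt2\,\varepsilon$ by~\eqref{eq:mid}.

Thus $M(g)\cap M(g')$ is a subset of $M(y)$. Moreover, it is empty unless the \emph{whole} set $\{u_j:j\in M(y)\}$ has width at most $4\sqrt2\,\varepsilon$ along $\xi$. Condition on $y$ and put $N=|M(y)|\le n$. Lemma~\ref{lem:width} gives
\[
\Ex\bigl[\,|M(g)\cap M(g')|\;\big|\;y\bigr]\le N\cdot4N^{-1+32\varepsilon^2/\delta^2}\le4\,n^{32\varepsilon^2/\delta^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\Ex N_1=\sum_i\pi_i\le\Bigl(n\sum_i\pi_i^2\Bigr)^{1/2}\le2\,n^{1/2+16\varepsilon^2/\delta^2}.
\]
This proves part (i).\qed

The exponent $1/2$ cannot be lowered, even for $m=1$. Take $f_i(g)=\delta(ig-i^2/n)$ for $1\le i\le n$, with $\varepsilon\le\delta$. Then $N_1=\Omega(\sqrt{n\varepsilon/\delta})$ whenever $g\in[0,2]$.

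\subsection{The top \texorpdfstring{$k$}{k}: proof of part (ii)}

We may assume that there are at least $k$ functions. Fix a set $S$ of indices. Let $F_S=\max_{i\in S}f_i$, with $F_\emptyset=-\infty$, and define
\[
P_i(t)=\Pr[F_S(g)-f_i(g)\le t].
\]
We claim that
\begin{equation}\label{eq:sample}
\sum_iP_i(\varepsilon)\le2\sum_iP_i(0)+2e\sqrt n+1.
\end{equation}
Call $i$ \emph{steep} if $P_i(\varepsilon)>2P_i(0)$. The first term on the right accounts for all other indices. If $S$ is empty, no index is steep. Otherwise $F_S-f_i$ is convex, so $P_i$ is log-concave by (G3). With $L=\lceil2\log_2n\rceil$, every steep index therefore satisfies
\[
P_i(-L\varepsilon)\le\frac{P_i(0)^{L+1}}{P_i(\varepsilon)^L}\le2^{-L}\le n^{-2}.
\]
So, outside an event of probability at most $1/n$, all steep indices have $f_i(g)<F_S(g)+L\varepsilon$. In that case, each steep index with $f_i(g)\ge F_S(g)-\varepsilon$ is within $(L+1)\varepsilon$ of the maximum over the steep indices.

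Apply part (i) to the steep indices, with tolerance $\varepsilon'=(L+1)\varepsilon\le6\varepsilon\ln n$. Since $16\varepsilon'^2/\delta^2\le1/\ln n$, the expected count is at most $2e\sqrt n$. The exceptional event adds at most $1$. This proves~\eqref{eq:sample}.

Now put each index into $S$ independently with probability $1/k$. Fix a value of $g$ at which the $f_i(g)$ are distinct, as they are almost surely. The number of $i$ with $f_i(g)\ge F_S(g)$ is dominated by a geometric variable of mean $k$. Also, $S$ misses the top $k-1$ indices with probability at least $1/e$. When it does, every index counted by $N_k$ has $f_i(g)\ge F_S(g)-\varepsilon$. Averaging~\eqref{eq:sample} over $S$ gives
\[
\Ex N_k\le e\,\bigl(2k+2e\sqrt n+1\bigr)\le18\sqrt n+6k.
\]
This proves part (ii).\qed

\section{A lower bound for every index}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. The instance is a line whose points are displaced slightly in orthogonal directions. The line narrows the answer down to about $\sqrt n$ candidates, and independent noise decides among them. The limited value of adaptive linear measurements in such a situation is familiar from adaptive sensing~\cite{ACD}.

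\paragraph{The instance.}
Let $e_0,\dots,e_n$ be the first $n+1$ coordinate vectors of $\R^m$, where $m$ is chosen below. Put
\[
p_i=i\,e_0+e_i\quad(1\le i\le n),\qquad q_0=\tfrac n2\,e_0,\qquad\sigma=\frac n{\ln n}.
\]
We have $|i-j|\le D(p_i,p_j)\le\sqrt3\,|i-j|$, so the doubling dimension is $O(1)$. The spread is at most $n$, and $d_k(q_0)\le k+1\le\sigma$. Write $x=\ip q{e_0}$ and $g_i=\ip g{e_i}$. The nearest neighbors of $q$ are the points with the largest \emph{scores}
\[
g_i-\frac{(i-x)^2}{2\sigma}.
\]

\paragraph{Reduction to linear measurements.}
Suppose that the mean cost is $\overline T$, and stop every run after $T=\lceil2\overline T/r\rceil$ distance computations. By Markov's inequality, the mean recall is still at least $r/2$. For beam search with oracle stopping, run every query for $T$ computations instead. Continuing a search never removes a true neighbor from its output, so the recall is again at least $r/2$, and the oracle is no longer used.

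The distance to a point $z$ in the span of $V$ is determined by $\|q\|^2$ and $\ip zq$. The coordinates outside $e_0,\dots,e_n$ add an independent term $\sigma^2\chi^2_{m-n-1}$ to $\|q\|^2$. As $m\to\infty$, a fixed shift changes the law of this term by a vanishing amount in total variation. So for large $m$ we may replace $\|q\|^2$ by a variable independent of $(x,g_1,\dots,g_n)$, at a loss of $o(1)$ in recall.

Condition on this variable, on the algorithm's coins and on $x$. With probability $1-o(1)$ we have $x\in[n/4,3n/4]$, and we assume this. The algorithm now makes $T$ adaptive linear measurements of $(g_1,\dots,g_n)$.

\paragraph{True neighbors have large noise.}
Let $Q$ be the upper tail function of $N(0,1)$. Put
\[
K=\Bigl\lfloor\frac{\sqrt n}{\ln n}\Bigr\rfloor,\qquad\beta=\frac1{\sqrt{\ln n}},\qquad p=\frac{k\ln n}K,
\]
and define $u$ by $Q(u)=p$. Since $n^{-1/2}\le p=o(1)$, we have $3\le u\le\sqrt{\ln n}$ for large $n$.

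The $K$ indices nearest to $x$ have $(i-x)^2/(2\sigma)\le\beta$. The number of them with $g_i\ge u$ is binomial with mean $k\ln n$, so it is at least $k$ with probability $1-o(1)$. In that case every true neighbor has score at least $u-\beta$, and hence $g_i\ge u-\beta$.

\paragraph{Few such indices can be found.}
Append $k$ measurements that read $g_i$ for the returned indices. We may assume $T+k\le n$. By Gram--Schmidt and padding, we may also assume that the measurement vectors $w_1,\dots,w_{T+k}$ are orthonormal. Given the past, the outcome $Z_t$ of measurement $t$ is then $N(0,1)$. After $t$ measurements, $g_i$ has conditional law $N(\mu_i(t),1-h_i(t))$, where
\[
\mu_i(t)=\sum_{l\le t}w_{l,i}Z_l,\qquad h_i(t)=\sum_{l\le t}w_{l,i}^2.
\]
Let $\eta=1/(4\ln^2n)$, and call $i$ \emph{examined} if $h_i(T+k)>\eta$. Every returned index is examined. Since $\sum_ih_i(T+k)=T+k$, at most $(T+k)/\eta$ indices are examined.

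Let $t_i$ be the first $t$ with $h_i(t+1)>\eta$, and let $t_i=T+k$ if there is none. This is a stopping time, because $w_{t+1}$ is determined by the first $t$ outcomes. The index $i$ is examined exactly when $t_i<T+k$, and $h_i(t_i)\le\eta$ always holds. The process $\exp(c\mu_i(t)-c^2h_i(t)/2)$ is a martingale for every $c$. Optional stopping with $c=\beta/\eta$ gives
\[
\Pr[\mu_i(t_i)\ge\beta]\le e^{-\beta^2/(2\eta)}=n^{-2}.
\]
If instead $\mu_i(t_i)<\beta$, then the conditional probability at time $t_i$ that $g_i\ge u-\beta$ is at most
\[
Q(u-2\beta)\le e^{2\beta(u+1)}Q(u)\le e^3p.
\]
Here we used the Mills ratio bound $-Q'(v)/Q(v)\le v+1$ for $v\ge0$.

Summing over $i$, the expected number of examined indices with $g_i\ge u-\beta$ is at most $e^3p(T+k)/\eta+1/n$. Therefore
\[
\Bigl(\frac r2-o(1)\Bigr)k\le\frac{4e^3\,k\ln^3n}{K}\,(T+k)+\frac1n.
\]
So $T+k=\Omega(\sqrt n/\ln^4n)$. As $k\le\sqrt n/\ln^5n$, the same bound holds for $T$ and for $\overline T$.\qed

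\section{Conclusion}\label{sec:conclusion}

On arbitrary data of bounded doubling dimension and polynomial spread, the worst-case mean cost of finding the true nearest neighbor of a smoothed query is $\sqrt n$ distance computations, up to polylogarithmic factors. This holds for every constant target recall, and also for recall $1-n^{-2}$. DiskANN's slow-preprocessing graph already attains this cost, without being adapted to the queries. To attain it there, the search must change its order of expansion, since no choice of per-query budgets suffices.

\paragraph{Limitations.}
The factor in front of $\sqrt n+k$ is exponential in $\lambda$ and polynomial in $d_k(q_0)/\sigma$. Part (a) of Theorem~\ref{thm:upper} needs an upper bound on $\Gamma_0$. Part (b) does not, but it depends on the ambient dimension. Theorem~\ref{thm:lower} counts distance computations and uses a high ambient dimension, so it does not restrict methods that exploit coordinates in low dimension. As in~\cite{IX,AS}, the guarantees do not cover graphs built by fast preprocessing. We have not evaluated MBS experimentally.

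\paragraph{Future work.}
Our proof controls only the mean number of near-maximizers. A second-moment bound $\Ex N_1^2=\widetilde O(n)$ would sharpen what it implies for tail latency. It would also be useful to find the best dependence on $\sigma$, and to extend Theorem~\ref{thm:iso} to other noise distributions, for which the midpoint and the difference of two queries are no longer independent.

\end{document}
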